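\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
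\newcommand{\wh}{\widehat}
\newcommand{\Ret}{\mathsf R}
\newcommand{\Ctr}{\mathsf C}
\newcommand{\Ac}{\mathring A}
\newcommand{\tr}{\operatorname{tr}}

\title[Mixed Paracontrolled Operators]
{Mixed Paracontrolled Operators without Random Tensor Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 35L71, 35R60, 60H30}
\keywords{Paracontrolled operators; Gaussian chaos; Hilbert--Schmidt
estimates; stochastic dispersive equations}

\begin{document}

\begin{abstract}
We give a short proof of Zhao's convergence theorem for the operators
\[
  T_\Lambda(w)=I_i(w<\Psi_{j,\Lambda})\circ\Psi_{k,\Lambda}
\]
on \(\T^d\).  The setting is that of the original theorem: Gaussian fields
with Fourier-diagonal covariance, power-law size and time-H\"older bounds,
a frequency-separated paraproduct, a strict window of exponents, and a
dyadic bound with blockwise convergence for whatever part of
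\(\E T_\Lambda\) is retained.  We estimate the centered part at frequency
\(N\) twice, once by the supremum norms of the two fields and once by the
variances of its matrix entries.  Between input frequency \(Q\) and output
frequency \(M\), the better of the two bounds is
\[
  N^{d-\Gamma}\min\{1,(MQ/N)^{d/2}\}
\]
up to an arbitrarily small power of \(N\), where \(\Gamma\) is the total
gain of the three factors.  This is summable throughout Zhao's window and
gives convergence in operator norm, almost surely and in \(L^p(\Omega)\).
All probabilistic estimates in the proof concern scalar random fields.  It
uses no decoupling, non-commutative Khintchine inequality or tensor
flattening.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Paracontrolled calculus \cite{GIP} solves a singular stochastic equation
once a few explicit random objects have been constructed.  For wave
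equations the commutators of the parabolic theory lack the required
smoothing, and Gubinelli, Koch and Oh \cite{GKO} added random operators to
the list of objects.  Zhao \cite[Theorem~2.7]{Zhao} proved a convergence
theorem for such operators in every dimension, for a general class of
Gaussian fields and Duhamel multipliers.  We show that this theorem, with
its entire range of exponents, follows from a product estimate and a
variance computation.

The operators in question are
\[
  T_\Lambda(w)=I_i(w<\Psi_{j,\Lambda})\circ\Psi_{k,\Lambda}.
\]
The multiplier of the Duhamel operator \(I_i\) has size
\(\la n\ra^{-\lambda_i}\).  The Gaussian field \(\Psi_a\) has
Fourier-diagonal covariance and coefficients of size
\(\la n\ra^{-\alpha_a}\), and \(\Lambda\) is a frequency cutoff.  All
coefficients are H\"older continuous in time, and the paraproduct \(<\)
separates frequencies strongly.  Put \(\Gamma=\lambda_i+\alpha_j+\alpha_k\).
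The mean \(D_\Lambda=\E T_\Lambda\) is diagonal in frequency.  Part of it
may be subtracted, and the rest is controlled by hypothesis.  The substance
of the theorem is that \(B_\Lambda=T_\Lambda-D_\Lambda\) converges as an
operator from \(C_TL^2\cap L^\infty_TB^\sigma_{2,\infty}\) to
\(C_TH^{s-\lambda_i}\cap L^1_TB^{\sigma-\lambda_i}_{2,\infty}\) when
\begin{equation}\label{eq:intro-window}
  \Gamma>\frac d2,\qquad \sigma>\max\{0,d-\Gamma\},\qquad
  \max\{s,\sigma\}<\lambda_i+\Gamma-d .
\end{equation}

Consider the piece of \(B_\Lambda\) in which the fields have frequency
\(N\), the input has frequency \(Q\) and the output has frequency \(M\).
Ignoring small powers of \(N\), Zhao bounds its norm on \(L^2\) by
\begin{equation}\label{eq:intro-zhao}
  N^{d/2-\Gamma}\max\{M,Q\}^{d/2}.
\end{equation}
The proof passes to independent real Gaussian coordinates, decouples the
chaos, applies the non-commutative Khintchine inequality twice and
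estimates four flattenings of the coefficient tensor.  The related papers
\cite{ZhaoColor,ZhaoLocalized,ZhaoWKG} also work with flattenings.  One can
instead quote the random tensor estimate of Deng, Nahmod and Yue
\cite{DNY}, for which \cite{Kaneshiro} gives a shorter proof; see also
\cite{BLNH}.  Each of these routes rests on a norm inequality for
matrix-valued chaos.

No such inequality is needed.  At fixed times the operator is a Fourier
multiplier placed between two multiplication operators, so the supremum
norms of the fields bound it by \(N^{d-\Gamma}\).  Each centered matrix
entry is a sum of \(O(N^d)\) almost orthogonal terms, so the
Hilbert--Schmidt norm is at most \(N^{d/2-\Gamma}(MQ)^{d/2}\).  Neither
bound is sufficient alone, even for the three-dimensional wave equation.
Their minimum is
\begin{equation}\label{eq:intro-min}
  N^{d/2-\Gamma}\min\{N,MQ\}^{d/2}.
\end{equation}
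This is larger than \eqref{eq:intro-zhao} at intermediate scales, but the
two agree at the four corners \(M,Q\in\{1,N\}\).  Only the corners matter.
Indeed, after multiplication by a weight \(M^\beta Q^{-\sigma}\), the
logarithm of either bound is affine in \((\log M,\log Q)\) on each of two
triangles whose vertices are corners.  The summation is one line, and the
conditions \eqref{eq:intro-window} make its exponent negative.

The closest earlier argument is that of \cite[Section~5]{GKO}, which is
followed in \cite[Section~6]{LLLOT}.  There the wave operator is divided
according to whether \(Q\) exceeds a small power of \(N\).  One part is
estimated pathwise and the other through moments of its kernel.  The idea
of combining these two kinds of estimate is theirs.  Our observation is
that a division at \(MQ\sim N\), which involves the output frequency too,
reaches the whole window \eqref{eq:intro-window}.  Kernel moment bounds for
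random operators of this type occur already in \cite{GP}, and playing an
\(\ell^2\to\ell^2\) bound against an \(\ell^1\to\ell^\infty\) bound on each
dyadic piece is familiar from Tomas's restriction argument \cite{Tomas}.
The formulation of the theorem, the Wick split and the plan for summing the
retained diagonal come from \cite{Zhao}.

Section~\ref{sec:setting} fixes the hypotheses and states the theorem, and
Section~\ref{sec:proof} proves it.  The only results quoted in the proof
are Gaussian hypercontractivity and Kolmogorov's continuity criterion.
Section~\ref{sec:block}, which is not needed for the theorem, recovers
\eqref{eq:intro-zhao} as well by an elementary argument.  We do not revisit
the distinct-speed example or the frequency-envelope variant in
\cite{Zhao}.

\section{Setting and main theorem}\label{sec:setting}

\subsection{Dyadic projectors and Bony products}
The torus carries normalized measure, and \(N,M,Q,\Lambda\) range over
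\(1,2,4,\dots\).  Let \(P_N\) be inhomogeneous Littlewood--Paley
projectors, with symbols \(\chi_N\) supported where \(\la n\ra\sim N\).
Thus \(\|f\|_{B^\sigma_{2,\infty}}=\sup_QQ^\sigma\|P_Qf\|_{L^2}\).  For an
aperture \(c_{\rm ap}\in(0,1)\), let \(S_N=\sum_{Q<c_{\rm ap}N}P_Q\) have
symbol \(\varphi_N\), and set
\begin{equation}\label{eq:bony}
  f<g=\sum_NS_Nf\,P_Ng,\qquad
  f\circ g=\sum_{N_1\sim N_2}P_{N_1}f\,P_{N_2}g .
\end{equation}
We use only the boundedness and the supports of the symbols in
\eqref{eq:bony}.  As in \cite{Zhao}, the paraproduct is taken with strong
frequency separation:
\begin{equation}\label{eq:sep}
  \varphi_N(q)\chi_N(\ell)\ne0\quad\Longrightarrow\quad
  \la q+\ell\ra\sim N .
\end{equation}
This holds for all sufficiently small apertures.  In the kernel formula
\cite[(3.1)]{Zhao} the separation is built into the cutoffs, and
Remark~\ref{rem:cutoffs} covers that formula for any aperture.

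\subsection{Gaussian fields and coefficient bounds}
Fix \(0<T_0\le1\) and a finite set of colors \(a\).  The real and imaginary
parts of the variables \(\wh\Psi_a(n,t)\), \(n\in\Z^d\), \(t\in[0,T_0]\),
form a centered Gaussian family, and
\begin{equation}\label{eq:cov}
  \overline{\wh\Psi_a(n,t)}=\wh\Psi_a(-n,t),\qquad
  \E\bigl[\wh\Psi_a(n,t)\wh\Psi_b(m,u)\bigr]=\one_{n+m=0}\,C_{ab}(n;t,u).
\end{equation}
In particular, coefficients at different frequencies are orthogonal in
\(L^2(\Omega)\), whatever their colors and times.  Let
\(c_\Lambda(n)=\one_{|n|\le\Lambda}\) and
\(\Psi_{a,\Lambda}=c_\Lambda(D)\Psi_a\).  For deterministic symbols \(K_i\),
put
\[
  I_iF(t)=\int_0^tK_i(t-u,D)F(u)\dd u .
\]

\begin{assumption}[Coefficient bounds]\label{ass:coeff}
There are \(\lambda_i,\alpha_a>0\), \(\theta\in(0,1]\) and \(C\ge0\) such
that, for \(n\in\Z^d\) and \(t,t'\in[0,T_0]\),
\begin{gather}
  |K_i(t,n)|\lesssim\la n\ra^{-\lambda_i},\qquad
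  \|\wh\Psi_a(n,t)\|_{L^2(\Omega)}\lesssim\la n\ra^{-\alpha_a},
  \label{eq:size}\\
  |K_i(t,n)-K_i(t',n)|+\|\wh\Psi_a(n,t)-\wh\Psi_a(n,t')\|_{L^2(\Omega)}
  \lesssim\la n\ra^{C}|t-t'|^\theta .\label{eq:incr}
\end{gather}
\end{assumption}

These bounds are implied by \cite[Assumption~2.1]{Zhao}.  The decay of
cross-covariances assumed in that paper will not be used.  By
\eqref{eq:incr} and Kolmogorov's criterion, each Gaussian process
\(\wh\Psi_a(n,\cdot)\) has a continuous version, which we fix.

Let \(\cM\) be a finite family of triples \(\tau=(i;j,k)\).  Define
\(\Gamma_\tau=\lambda_i+\alpha_j+\alpha_k\) and
\[
  T^\tau_\Lambda(w)=I_i(w<\Psi_{j,\Lambda})\circ\Psi_{k,\Lambda},\qquad
  D^\tau_\Lambda=\E T^\tau_\Lambda,\qquad
  B^\tau_\Lambda=T^\tau_\Lambda-D^\tau_\Lambda .
\]

\subsection{Function spaces and exponents}
Fix \(\eps>0\).  For \(0<T\le T_0\) we use the spaces
\begin{gather*}
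  X_T^\sigma=C_TL^2\cap L_T^\infty B^\sigma_{2,\infty},\qquad
  Y_{T,i}^{s,\sigma}=C_TH^{s-\lambda_i}\cap
  L_T^1B^{\sigma-\lambda_i}_{2,\infty},\\
  E_{T,\cM}^{2,\sigma}=\Bigl\{w\in X_T^\sigma:\
  \partial_tw\in\bigcap_{(i;j,k)\in\cM}
  \bigl(C_TH^{-\lambda_i-\eps}\cap
  L_T^\infty B^{\sigma-\lambda_i}_{2,\infty}\bigr)\Bigr\},
\end{gather*}
each normed by the sum of the norms that appear in its definition.

\begin{definition}[Admissible exponents]\label{def:window}
The pair \((s,\sigma)\) is admissible for \(\tau=(i;j,k)\) if
\[
  \Gamma_\tau>\frac d2+10\eps,\qquad
  \sigma>\max\{0,d-\Gamma_\tau\}+10\eps,\qquad
  \max\{s,\sigma\}<\lambda_i+\Gamma_\tau-d-10\eps .
\]
\end{definition}

Set
\begin{equation}\label{eq:gamma}
  \beta_\tau=\max\{s,\sigma\}-\lambda_i,\qquad
  \gamma_\tau=\Gamma_\tau-d+\min\{d/2,\ \sigma,\ -\beta_\tau\}.
\end{equation}
Admissibility says exactly that \(\sigma>10\eps\) and
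\(\gamma_\tau>10\eps\).  Since
\(C_TH^{\beta_\tau}\hookrightarrow Y^{s,\sigma}_{T,i}\), we can work with a
single Sobolev target.

\subsection{Diagonal resolutions}
A diagonal Volterra operator with kernel \(\rho\) sends \(w\) to the
function with Fourier coefficients \(\int_0^t\rho(q;t,u)\wh w(q,u)\dd u\).

\begin{definition}[Admissible resolution]\label{def:resolution}
A resolution is a decomposition
\(D^\tau_\Lambda=\Ret^\tau_\Lambda+\Ctr^\tau_\Lambda\) into deterministic
diagonal Volterra operators, called retained and subtracted.  The retained
part is given in dyadic blocks,
\[
  \Ret^\tau_\Lambda=\sum_N\sum_{Q\le c_{\rm ap}N}\Ret^\tau_{\Lambda,N,Q},
\]
and the kernel of a block vanishes where \(\chi_Q(q)=0\).  The resolution
is admissible if the kernel of each block converges in
\(C(\{0\le u\le t\le T_0\})\) as \(\Lambda\to\infty\), and if for some
\(\delta_\tau>0\)
\begin{equation}\label{eq:retained}
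  \|\Ret^\tau_{\Lambda,N,Q}P_Qw\|_{C_TL^2}\lesssim N^{-\delta_\tau}
  \bigl(\|P_Qw\|_{L^\infty_TL^2}+\|P_Q\partial_tw\|_{L^\infty_TL^2}\bigr),
\end{equation}
uniformly in \(\Lambda,N,Q\) and \(T\le T_0\).
\end{definition}

\subsection{Main theorem}
Assertions (i)--(iv) below are those of \cite[Theorem~2.7]{Zhao}.  The
final sentence is a by-product of the proof.

\begin{theorem}[Convergence of the mixed operators]\label{thm:main}
Assume \eqref{eq:sep}, \eqref{eq:cov} and Assumption~\ref{ass:coeff}, and
let \((s,\sigma)\) be admissible for every \(\tau\in\cM\).  Take an
admissible resolution such that \(\delta_\tau>20\eps\) and
\(s<\delta_\tau-10\eps\) whenever the retained part is nonzero.  Then there
is an event \(\Omega_0\) of probability one such that the following hold
for all \(\tau=(i;j,k)\in\cM\), \(0<T\le T_0\) and \(2\le p<\infty\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
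\item In the split \(T^\tau_\Lambda=D^\tau_\Lambda+B^\tau_\Lambda\), the
first term is a deterministic diagonal Volterra operator.  The kernel of
the second is a finite sum of second homogeneous Gaussian chaoses, in which
the output, input and field frequencies satisfy \(n=q+\ell+r\).  Moreover,
\(T^\tau_\Lambda-\Ctr^\tau_\Lambda=\Ret^\tau_\Lambda+B^\tau_\Lambda\).
\item The operators \(B^\tau_\Lambda\) converge in
\(\cL(X_T^\sigma,Y^{s,\sigma}_{T,i})\), on \(\Omega_0\) and in
\(L^p(\Omega)\).  The limit satisfies
\(\|B^\tau\|_{L^p(\Omega;\cL(X_T^\sigma,Y^{s,\sigma}_{T,i}))}\le C_p\).
\item The operators \(\Ret^\tau_\Lambda\) converge in
\(\cL(E^{2,\sigma}_{T,\cM},Y^{s,\sigma}_{T,i})\) to a bounded deterministic
operator \(\Ret^\tau\).
\item The operators \(T^\tau_\Lambda-\Ctr^\tau_\Lambda\) converge to
\(\Ret^\tau+B^\tau\) in \(\cL(E^{2,\sigma}_{T,\cM},Y^{s,\sigma}_{T,i})\),
on \(\Omega_0\) and in \(L^p(\Omega)\).
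\end{enumerate}
The same is true with \(C_TH^{\beta_\tau}\) in place of
\(Y^{s,\sigma}_{T,i}\), and for every \(\eta>0\)
\begin{equation}\label{eq:rate}
  \|B^\tau_\Lambda-B^\tau\|_{L^p(\Omega;\cL(X^\sigma_T,C_TH^{\beta_\tau}))}
  \lesssim_{p,\eta}\Lambda^{-\gamma_\tau+\eta}.
\end{equation}
\end{theorem}

\section{Proof of the theorem}\label{sec:proof}

We fix \(\tau=(i;j,k)\) and omit it from the notation.  We write
\(\|\cdot\|_p\) for the norm of \(L^p(\Omega)\).  The number \(\eta>0\) is
arbitrarily small, and implicit constants may depend on \(p\) and \(\eta\).
We extend \(K_i\) evenly in time, so that all kernels are defined for
\((t,u)\in[0,T_0]^2\).  Suprema in \(t,u\) are taken over this square.

\subsection{Wick split and retained diagonals}\label{sec:split}

An \emph{elementary block} at scale \(N\) is a family of operators
\begin{equation}\label{eq:block}
  A(t,u)f=V(t)\cdot m_2(D)K_i(t-u,D)\bigl[U(u)\cdot m_0(D)f\bigr],\qquad
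  U=m_1(D)\Psi_j,\quad V=m_3(D)\Psi_k .
\end{equation}
The symbols \(m_0,\dots,m_3\) are deterministic and \(O(1)\).  The first is
supported where \(|n|\lesssim N\), and the others where \(\la n\ra\sim N\).
The Fourier matrix of \(A(t,u)\) is
\begin{equation}\label{eq:matrix}
  A(n,q;t,u)=m_0(q)\sum_{\ell+r=n-q}m_2(q+\ell)K_i(t-u,q+\ell)\,
  \wh U(\ell,u)\wh V(r,t).
\end{equation}
It is continuous in \((t,u)\) and vanishes unless \(|n|,|q|\lesssim N\).
We write \(\Ac=A-\E A\) and \(\cV[A]w(t)=\int_0^tA(t,u)w(u)\dd u\).

Expanding \eqref{eq:bony} gives
\begin{equation}\label{eq:expand}
  T_\Lambda=\sum_N\cV[A_{\Lambda,N}],\qquad
  B_\Lambda=\sum_N\cV[\Ac_{\Lambda,N}],
\end{equation}
where \(A_{\Lambda,N}\) is the sum over \(N_1\sim N_2\) of the operators
\eqref{eq:block} with symbols
\[
  (m_0,m_1,m_2,m_3)
  =(\varphi_N,\ c_\Lambda\chi_N,\ \chi_{N_1},\ c_\Lambda\chi_{N_2}).
\]
By \eqref{eq:sep} only \(N_1\sim N\) contributes.  Hence
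\(A_{\Lambda,N}\) is a sum of \(O(1)\) elementary blocks at scale \(N\).
Define \(A_{\infty,N}\) in the same way with \(c_\infty=1\).  For a fixed
constant \(C_1\),
\begin{equation}\label{eq:stable}
  A_{\Lambda,N}=0\quad\text{if }\Lambda<N/C_1,\qquad
  A_{\Lambda,N}=A_{\infty,N}\quad\text{if }\Lambda\ge C_1N .
\end{equation}

\begin{proof}[Proof of \textup{(i)}]
By \eqref{eq:cov}, only the terms of \eqref{eq:matrix} with \(\ell+r=0\)
have nonzero mean, and for these \(n=q\).  Subtracting the mean replaces
each product \(\wh U(\ell,u)\wh V(r,t)\) by its Wick product, which lies in
the second homogeneous chaos.  The sums \eqref{eq:expand} are finite by
\eqref{eq:stable}.  The last identity follows from
\(D_\Lambda=\Ret_\Lambda+\Ctr_\Lambda\).
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Suppose that the retained part is nonzero, and let
\(\|w\|_{E^{2,\sigma}_{T,\cM}}\le1\).  Let \(\Pi_Q\) be the sharp Fourier
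projection onto the finite set \(\{\chi_Q\ne0\}\).  Then
\(\Ret_{\Lambda,N,Q}w=\Ret_{\Lambda,N,Q}\Pi_Qw\), and \(\Pi_Qw\) has the
form \(P_Qv\).  Applying \eqref{eq:retained} to \(v\) gives
\[
  \|\Ret_{\Lambda,N,Q}w\|_{C_TH^\beta}
  \lesssim Q^\beta N^{-\delta}\bigl(Q^{-\sigma}+Q^{\lambda_i-\sigma}\bigr)
  \lesssim N^{-\delta}Q^{(s-\sigma)_+}.
\]
Since \(\delta>0\) and \(s-\sigma<s<\delta\), the right side is summable
over all pairs \(Q\le N\).  Each block converges in
\(\cL(C_TL^2,C_TH^\beta)\), because its kernel converges uniformly.
Dominated convergence for series now proves (iii), with target
\(C_TH^\beta\).
\end{proof}

\subsection{Two bounds for a centered block}\label{sec:two}

We use two classical facts about scalar random variables.
\begin{enumerate}[leftmargin=2.8em]
\item[(H)] If \(F\) is a polynomial of degree at most two in jointly
Gaussian variables, then \(\|F\|_p\le C_p\|F\|_2\) for \(p<\infty\)
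\cite[Theorem~5.10]{Janson}.
\item[(K)] Let \(F\) be a random field on a compact box \(I\subset\R^m\)
with \(\|F(z)\|_p\le H\) and \(\|F(z)-F(z')\|_p\le H|z-z'|^\vartheta\),
where \(0<\vartheta\le1\) and \(p\vartheta>m\).  Then \(F\) has a
continuous version, and \(\|\sup_I|F|\|_p\le C_{I,p,\vartheta}H\)
\cite[Theorem~1.4.1]{Kunita}.
\end{enumerate}
The following standard consequence of (K) handles all suprema.

\begin{lemma}[Suprema]\label{lem:sup}
Fix a compact box \(I\subset\R^m\) and \(C_0\ge1\).  Let \((F_\nu)\) be a
family of at most \(C_0N^{C_0}\) continuous scalar random fields on \(I\).
Suppose that, for every finite \(p\),
\[
  \|F_\nu(z)\|_p\le C_pH,\qquad
  \|F_\nu(z)-F_\nu(z')\|_p\le C_pHN^{C_0}|z-z'|^\theta .
\]
Then \(\|\max_\nu\sup_I|F_\nu|\|_p\lesssim N^\eta H\) for every finite
\(p\) and every \(\eta>0\).
\end{lemma}

\begin{proof}
Let \(b=\min\{1,\eta/(2C_0)\}\).  We may increase \(p\) so that
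\(pb\theta>m\).  A weighted geometric mean of the two hypotheses gives
\[
  \|F_\nu(z)-F_\nu(z')\|_p\le2C_pHN^{C_0b}|z-z'|^{b\theta}.
\]
Thus \(\|\sup_I|F_\nu|\|_p\lesssim HN^{\eta/2}\) by (K).  The maximum over
\(\nu\) costs a factor \((C_0N^{C_0})^{1/p}\lesssim N^{\eta/2}\).
\end{proof}

\begin{proposition}[Operator bound and entry bound]\label{prop:two}
Every elementary block at scale \(N\) satisfies, for finite \(p\),
\begin{align}
  \Bigl\|\sup_{t,u}\|\Ac(t,u)\|_{L^2\to L^2}\Bigr\|_p
  &\lesssim N^{d-\Gamma+\eta},\label{eq:op}\\
  \Bigl\|\sup_{t,u}\max_{n,q}|\Ac(n,q;t,u)|\Bigr\|_p
  &\lesssim N^{d/2-\Gamma+\eta}.\label{eq:entry}
\end{align}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:sup} to the fields \(U(u,x)\), \(V(t,x)\) and the
\(O(N^{2d})\) entries \(\Ac(n,q;t,u)\).  Each is a sum of \(O(N^d)\) terms.
By Assumption~\ref{ass:coeff}, (H) and H\"older's inequality, each term has
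\(L^p\) increments \(O(N^{C'}|z-z'|^\theta)\) in its arguments \(z\), for a
fixed \(C'\).  The increment hypothesis of the lemma therefore holds as
soon as \(H\) is bounded below by a fixed power of \(N\).  In view of (H),
it remains to compute variances.

Orthogonality of the Fourier coefficients gives
\(\E|U(u,x)|^2\lesssim N^{d-2\alpha_j}\) and
\(\E|V(t,x)|^2\lesssim N^{d-2\alpha_k}\).  Hence
\[
  \bigl\|\sup|U|\bigr\|_{2p}\lesssim N^{d/2-\alpha_j+\eta/2},\qquad
  \bigl\|\sup|V|\bigr\|_{2p}\lesssim N^{d/2-\alpha_k+\eta/2}.
\]
By \eqref{eq:block} and Plancherel's theorem,
\[
  \|A(t,u)\|_{L^2\to L^2}\lesssim N^{-\lambda_i}\sup|U|\,\sup|V| .
\]
This proves \eqref{eq:op} for \(A\).  It follows for \(\Ac\), since
\(\|\E A(t,u)\|\le\E\|A(t,u)\|\).

For \eqref{eq:entry}, fix \(n,q,t,u\).  Put \(h=n-q\),
\(\xi_\ell=\wh U(\ell,u)\), \(\zeta_r=\wh V(r,t)\) and
\(G_\ell=\xi_\ell\zeta_{h-\ell}-\E[\xi_\ell\zeta_{h-\ell}]\).  The formula
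for Gaussian fourth moments gives
\[
  \E[G_\ell\overline{G_{\ell'}}]
  =\E[\xi_\ell\overline{\xi_{\ell'}}]\,
   \E[\zeta_{h-\ell}\overline{\zeta_{h-\ell'}}]
  +\E[\xi_\ell\overline{\zeta_{h-\ell'}}]\,
   \E[\zeta_{h-\ell}\overline{\xi_{\ell'}}].
\]
By orthogonality this vanishes unless \(\ell'=\ell\) or \(\ell'=h-\ell\),
and by Cauchy--Schwarz it is always \(O(N^{-2\alpha_j-2\alpha_k})\).  The
entry \(\Ac(n,q;t,u)\) is a linear combination of \(O(N^d)\) variables
\(G_\ell\) with deterministic coefficients \(O(N^{-\lambda_i})\).  Its
variance is therefore \(O(N^{d-2\Gamma})\), and \eqref{eq:entry} follows.
\end{proof}

\subsection{Summation and removal of the cutoff}\label{sec:sum}

\begin{proposition}[Decay in the high frequency]\label{prop:decay}
Let \(\sigma\ge0\), \(\beta\in\R\) and
\(\gamma=\Gamma-d+\min\{d/2,\sigma,-\beta\}\).  Every elementary block at
scale \(N\) satisfies, for finite \(p\),
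\[
  \Bigl\|\sup_{t,u}\|\Ac(t,u)\|_{B^\sigma_{2,\infty}\to H^\beta}\Bigr\|_p
  \lesssim N^{-\gamma+\eta}.
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:two} provides a random variable \(Z\) with
\(\|Z\|_p\lesssim N^{\eta/2}\) such that, for all \(t,u,n,q\),
\[
  \|\Ac(t,u)\|_{L^2\to L^2}\le ZN^{d-\Gamma},\qquad
  |\Ac(n,q;t,u)|\le ZN^{d/2-\Gamma}.
\]
The submatrix with \(\la n\ra\sim M\) and \(\la q\ra\sim Q\) has
\(O(M^dQ^d)\) entries, so its Hilbert--Schmidt norm is
\(O(ZN^{d/2-\Gamma}(MQ)^{d/2})\).  Taking the better bound, we obtain
\[
  \|P_M\Ac(t,u)P_Qf\|_{L^2}
  \lesssim ZN^{d-\Gamma}\min\{1,(MQ/N)^{d/2}\}\,\|P_Qf\|_{L^2}.
\]
Let \(\kappa=\min\{\sigma,d/2\}\).  Since \(0\le\kappa\le d/2\), the
minimum is at most \((MQ/N)^\kappa\).  For
\(\|f\|_{B^\sigma_{2,\infty}}\le1\) we conclude that
\[
  \|\Ac(t,u)f\|_{H^\beta}
  \lesssim ZN^{d-\Gamma-\kappa}\sum_{M,Q\lesssim N}
  M^{\beta+\kappa}Q^{\kappa-\sigma}
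  \lesssim ZN^{d-\Gamma-\kappa+(\beta+\kappa)_+}\log^2(2N).
\]
The last exponent equals \(d-\Gamma-\min\{\kappa,-\beta\}=-\gamma\).
\end{proof}

\begin{proof}[Proof of \textup{(ii)}, \textup{(iv)} and \eqref{eq:rate}]
Take \(\beta\) and \(\gamma>0\) from \eqref{eq:gamma}, let
\(0<\eta<\gamma\), and define
\[
  Z_N=\sup_{\Lambda\le\infty}\ \sup_{t,u}
  \|\Ac_{\Lambda,N}(t,u)\|_{B^\sigma_{2,\infty}\to H^\beta}.
\]
By \eqref{eq:stable}, the first supremum involves only \(O(1)\) different
kernels.  Proposition~\ref{prop:decay} therefore gives
\(\|Z_N\|_p\lesssim N^{-\gamma+\eta}\), and \(\sum_NZ_N\) has finite
moments of all orders.  Let \(\Omega_0\) be the event that this series
converges for every \(\tau\in\cM\).  It has probability one and does not
depend on \(T\).

For \(T\le T_0\le1\), the operator \(\cV[\Ac_{\Lambda,N}]\) maps
\(X_T^\sigma\) to \(C_TH^\beta\) with norm at most \(Z_N\).  It is strongly
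measurable, being a continuous linear image of a random element of a
separable space of continuous finite matrices.  Hence
\(B=\sum_N\cV[\Ac_{\infty,N}]\) converges absolutely in
\(\cL(X_T^\sigma,C_TH^\beta)\) on \(\Omega_0\).  In this operator norm,
\eqref{eq:expand} and \eqref{eq:stable} give
\[
  \|B\|\le\sum_NZ_N,\qquad
  \|B_\Lambda-B\|\le2\sum_{N>\Lambda/C_1}Z_N .
\]
The last sum tends to zero on \(\Omega_0\), and its \(L^p\) norm is
\(O(\Lambda^{-\gamma+\eta})\).  This proves (ii) and \eqref{eq:rate}.
Finally \(E^{2,\sigma}_{T,\cM}\hookrightarrow X_T^\sigma\), so (iv) follows
by adding (ii) and (iii) and using the identity in (i).
\end{proof}

\begin{remark}[Other cutoff conventions]\label{rem:cutoffs}
In \cite[(3.1)]{Zhao} the kernel at scale \(N\) is written with the cutoff
\(\rho_N(\ell)\rho_N(r)\chi_{\rm res}(q+\ell,r)\).  Here \(\rho_N\) is
supported where \(\la r\ra\sim N\), and \(\chi_{\rm res}(m,r)\) is a smooth
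resonant cutoff supported where \(\la m\ra\sim\la r\ra\).  This forces
\(\la q+\ell\ra\sim N\) for any aperture.  If \(\chi_{\rm res}\) is the
symbol of the product \(\circ\) in \eqref{eq:bony}, the kernel is again a
sum of \(O(1)\) elementary blocks.  For a general smooth resonant cutoff,
whose derivatives of order \(\nu\) are \(O(N^{-\nu})\) on this region,
localize \(\chi_{\rm res}\) smoothly to the region and expand it in a
Fourier series on a box of side comparable to \(N\).  The coefficients have
\(\ell^1\) norm \(O(1)\), and each exponential is a function of \(m\) times
a function of \(r\).  The kernel is thus an absolutely convergent
combination of elementary blocks.  Our estimates are uniform over such
blocks, so they carry over by Minkowski's inequality.
\end{remark}

\section{The dyadic block estimate}\label{sec:block}

The estimate \eqref{eq:intro-zhao} is an intermediate step in \cite{Zhao},
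and we have bypassed it.  For readers who need it at individual scales, we
note that it follows from the proof of \eqref{eq:op} and two classical
devices: division of the high frequencies into cubes, as in Bourgain's work
\cite{Bourgain}, and the trace moment method.

\begin{proposition}[Block estimate]\label{prop:block}
Assume \eqref{eq:cov} and Assumption~\ref{ass:coeff}.  Every elementary
block at scale \(N\) satisfies, for finite \(p\) and \(\eta>0\),
\[
  \Bigl\|\sup_{t,u}\|P_M\Ac(t,u)P_Q\|_{L^2\to L^2}\Bigr\|_p
  \lesssim N^{d/2-\Gamma+\eta}\max\{M,Q\}^{d/2}.
\]
\end{proposition}

\begin{proof}
Let \(L=\max\{M,Q\}\).  We may assume \(L\lesssim N\), since otherwise the
operator vanishes.  Cover the support of \(m_1\) by \(J\lesssim(N/L)^d\)
disjoint cubes \(R\) of side \(L\).  In \(W=P_M\Ac P_Q\) we have
\(|\ell+r|=|n-q|\lesssim L\).  Thus \(\ell\in R\) forces \(r\) into a set
\(R^*\) consisting of the points within distance \(O(L)\) of \(-R\).  It
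follows that \(W=\sum_RW_R\), where \(W_R=P_M\Ac_RP_Q\) and \(A_R\) is
obtained by replacing \(m_1,m_3\) with \(m_1\one_R,m_3\one_{R^*}\).  Each
field in \(A_R\) has only \(O(L^d)\) modes, so the proof of \eqref{eq:op}
gives
\[
  \bigl\|\,\|W_R(t,u)\|\,\bigr\|_p\lesssim L^dN^{-\Gamma+\eta}.
\]

The matrix \(W_R\) is centered and depends only on the modes in the
symmetric set \(\pm(R\cup R^*)\).  By \eqref{eq:cov}, the Gaussian families
belonging to disjoint symmetric sets are independent.  Call two cubes
adjacent if their symmetric sets meet.  Each cube is adjacent to \(O(1)\)
cubes, itself included.  For fixed \(t,u\) and even \(p\),
\[
  \E\|W\|^p\le\E\tr\bigl[(WW^*)^{p/2}\bigr]
  =\sum_{R_1,\dots,R_p}\E\tr\bigl[W_{R_1}W_{R_2}^*\cdots
  W_{R_{p-1}}W_{R_p}^*\bigr].
\]
A term vanishes if some member of the tuple is adjacent to none of the
others.  Every remaining tuple has at most \(p/2\) connected components, so
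there are \(O_p(J^{p/2})\) of them.  The matrices have \(O(N^d)\) rows and
columns, and H\"older's inequality gives
\[
  \bigl\|\,\|W(t,u)\|\,\bigr\|_p
  \lesssim N^{d/p}J^{1/2}L^dN^{-\Gamma+\eta}
  \lesssim N^{d/2-\Gamma+\eta+d/p}L^{d/2}.
\]
Since \(p\) may be increased, the bound \(N^{d/2-\Gamma+2\eta}L^{d/2}\)
holds for every finite \(p\).  Now apply Lemma~\ref{lem:sup} to the scalar
field \(\|W(t,u)\|\).  Its increments are bounded by the sum of the
absolute increments of \(O(N^{2d})\) matrix entries, which were estimated
in the proof of Proposition~\ref{prop:two}.  As \(\eta\) is arbitrary, the
proposition follows.
\end{proof}

\end{document}
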